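# Curvature and Parsimony for Gaussian Cluster-Weighted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of components that a parsimonious Gaussian cluster-weighted model needs in order to reproduce a curved regression is determined. For every non-affine real-analytic regression function with noise of scale $\sigma$, and for each of the 196 eigen-decomposed models, this number is of exact order $\sigma^{-\rho/2}$. The exponent depends on the model only through the orientation of the covariate covariance matrices. For spherical, axis-aligned, and equal orientations, $\rho$ is respectively the number of covariates, the term rank of the Hessians, and their non-commutative rank. For variable orientation and one response, it is the ordinary rank of the Hessian. With several responses it need not be an integer, and a cubic regression with $\rho=26/3$ is given. Comparisons are made with Gaussian parsimonious clustering models and with mixtures of regressions.

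## 1 Introduction

The cluster-weighted model (CWM) was introduced by Gershenfeld (1997) as a way of assembling a nonlinear relationship from local linear ones. Dang, Punzo, McNicholas, Ingrassia, and Browne (2017) allowed multivariate responses and imposed the fourteen covariance structures of Celeux and Govaert (1995) separately on responses and covariates. On benchmark data, the resulting 196 models, called the eMCWM family, compared well with Gaussian parsimonious clustering models (GPCMs) and finite mixtures of regressions (FMR). However, a constraint that saves parameters in each component may increase the number of components required. It is natural to ask which constraints do so when the true regression is curved, and by how much.

Existing approximation theory does not answer this question. Jiang and Tanner (1999), Norets (2010), and Mendes and Jiang (2012) give upper bounds for mixtures of experts over classes of smooth targets. Nguyen, Chamroukhi, and Forbes (2019) prove denseness results, without rates, for multivariate responses. For data near a manifold, Canas, Poggio, and Rosasco (2012) bound the error of approximation by flats, and Berenfeld, Rosa, and Rousseau (2024) use thin Gaussian components with common eigenvalues and varying orientation. Their pieces have the same scale in all tangent directions, which corresponds to $\rho=p$ below. Anisotropic interpolation theory (Chen, Sun, and Xu, 2007; Mirebeau, 2010) adapts the pieces to the function, but its leading constant vanishes when the Hessian is everywhere singular. Sparse, multi-index, and varying-coefficient regressions typically fall in that case.

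In this paper, matching upper and lower bounds are obtained for every model in the family and every non-affine analytic regression function. Constraints on volume, on shape, and on the response covariance change the number of components by at most a constant factor. Each of the four possibilities for the covariate orientation corresponds to a different notion of rank. To my knowledge, neither these rates nor the role of non-commutative rank in mixture modelling has been noted before.

The setting is described in Section 2, and the four ranks are defined in Section 3. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Cluster-weighted models

A Gaussian CWM for covariates $X\in\mathbb R^p$ and responses $Y\in\mathbb R^d$ has density

$$
\sum_{g=1}^G \pi_g\,\phi_d(y\mid B_g'x^*,\Sigma_{Yg})\,\phi_p(x\mid\mu_g,\Sigma_{Xg}),\qquad x^*=(1,x')'.
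$$

The distribution to be reproduced is the law $P_\sigma$ of $(X,Y)$, where

$$
Y=f(X)+\sigma\varepsilon,\qquad 0<\sigma\le 1 .
$$

Here, $f:\mathcal D\to\mathbb R^d$ is real-analytic and not affine, and $\mathcal D\subseteq\mathbb R^p$ is open and connected. The pair $(X,\varepsilon)$ has an arbitrary Lebesgue density $h$ on $\mathcal D\times\mathbb R^d$, which does not depend on $\sigma$. Thus, the errors may be correlated, heteroscedastic, or heavy-tailed.

For a model $\mathcal M$ and $\delta\in(0,1)$, let $G_{\mathcal M}(\sigma,\delta)$ be the least $G$ for which some $G$-component member of $\mathcal M$ is within total variation distance $\delta$ of $P_\sigma$.

## 3 Parsimonious Models

Each covariance matrix is written as $\lambda_g\Gamma_g\Delta_g\Gamma_g'$, and its volume $\lambda_g$, shape $\Delta_g$, and orientation $\Gamma_g$ may be constrained across components. A model is named by its response structure followed by its covariate structure. Table 1 sorts the covariate structures by orientation.

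**Table 1.** The four classes of covariate structures and their ranks.

| Orientation | Covariate structures | Rank $\rho$ |
|---|---|---|
| Spherical | EII, VII | $\rho_S=p$ |
| Axis-aligned | EEI, VEI, EVI, VVI | $\rho_A$, the term rank of $\mathcal H$ |
| Equal | EEE, VEE, EVE, VVE | $\rho_E$, the non-commutative rank of $\mathcal H$ |
| Variable | EEV, VEV, EVV, VVV | $\rho_V$, defined in (2) |

Let $\mathcal H(x)$ be the span of the Hessians $\nabla^2f_1(x),\dots,\nabla^2f_d(x)$, and let $\mathcal H$ be the span of all the $\mathcal H(x)$, $x\in\mathcal D$. The *support* of a space $\mathcal A$ of $p\times p$ matrices is the set of positions at which some member is non-zero. Its *term rank* is the largest number of positions in the support with no two in the same row or column. Its *non-commutative rank* is

$$
\operatorname{ncrk}\mathcal A=\min\{2p-\dim U-\dim W:\ u'Hv=0\text{ for all }u\in U,\ v\in W,\ H\in\mathcal A\},\tag{1}
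$$

where $U$ and $W$ range over subspaces of $\mathbb R^p$. Formula (1), due to Fortin and Reutenauer (2004), is taken here as the definition. Given a rational spanning set, it can be evaluated in polynomial time (Garg et al., 2020).

The fourth rank involves higher derivatives. For an invertible matrix $\Gamma$, write

$$
f(x+\Gamma\xi)=\sum_\alpha c_\alpha(x,\Gamma)\,\xi^\alpha,\qquad c_\alpha(x,\Gamma)\in\mathbb R^d .
$$

For weights $w\in[0,1]^p$, put $|w|=\sum_iw_i$. The pair $(w,\Gamma)$ is called *flat at $x$* if $\alpha\cdot w\ge1$ whenever $|\alpha|\ge2$ and $c_\alpha(x,\Gamma)\neq0$. In that case, $f$ is within $O(\sigma)$ of its tangent plane on a box with sides of order $\sigma^{w_i}$ along the columns of $\Gamma$. Define

$$
\rho_V=2\min\{|w|:\text{ for every }x\in\mathcal D\text{ there is an orthogonal }\Gamma\text{ with }(w,\Gamma)\text{ flat at }x\}.\tag{2}
$$

The minimum exists and is rational (Lemma 2). Optimizations of this kind underlie the Newton distance of singularity theory and the $G$-stable rank (Derksen, 2022; Jiang, 2022); see Gressman (2019) for a related use of invariant theory on submanifolds. By Lemma 1, $\rho_V\le\rho_E\le\rho_A\le\rho_S$.

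## 4 Number of Components

**Theorem 1.** *Let $\mathcal M$ be any of the 196 models, and let $\rho$ be the rank that Table 1 assigns to its covariate structure. For every $\delta\in(0,1)$, there are constants $0<c<C<\infty$, depending on $f$, $h$, and $\delta$, such that*

$$
c\,\sigma^{-\rho/2}\le G_{\mathcal M}(\sigma,\delta)\le C\,\sigma^{-\rho/2}\qquad\text{for all }0<\sigma\le1 .
$$

*Proof.* See Appendix B. ∎

Because $\delta$ is arbitrary, the best attainable distance tends to 0 when $G\sigma^{\rho/2}\to\infty$ and to 1 when $G\sigma^{\rho/2}\to0$. In the latter case, the Kullback–Leibler divergence tends to infinity. The upper bounds are attained, with equal mixing weights, by EII-EII, EII-EEI, EII-EEE, and EII-EEV.

The next result relates $\rho_V$ to the Hessians at a single point.

**Theorem 2.** *Let $r=\max_{x\in\mathcal D}\operatorname{ncrk}\mathcal H(x)$.*

*(a) In general, $r\le\rho_V\le(2p+r)/3$. In particular, all 196 models have exponent $p/2$ if and only if $r=p$.*

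*(b) If $d=1$, then $\rho_V=r=\max_x\operatorname{rank}\nabla^2f(x)$.*

*(c) There is a cubic polynomial $f:\mathbb R^9\to\mathbb R^2$ with $r=8$ and $\rho_V=26/3$.*

*Proof.* See Appendix C. ∎

Hence, both bounds in (a) can be attained with $r<p$. For the comparison with other families, let

$$
s=p-\dim\bigcap_{H\in\mathcal H}\ker H .
$$

Taking $U$ to be this common kernel and $W=\mathbb R^p$ in (1) shows that $\rho_E\le s$.

**Theorem 3.** *(a) A Gaussian mixture for $(X,Y)$ whose covariance matrices have common eigenvectors needs at least $c\sigma^{-s}$ components to be within distance $\delta<1$ of $P_\sigma$, where $c=c(f,h,\delta)>0$. This covers ten of the fourteen GPCMs.*

*(b) Consider all FMR models, with any number of components, combined with the true law of $X$. The infimum of their distances from $P_\sigma$ tends to 1 as $\sigma\to0$.*

*Proof.* See Appendix D. ∎

Thus, up to a constant factor, the EII-EEE model needs at most the square root of the number of components needed by any of those ten GPCMs.

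## 5 Illustrations

Table 2 lists the exact ranks for six regressions.

**Table 2.** The number of components needed is of order $\sigma^{-\rho/2}$.

| $f$ | $(p,d)$ | $\rho_S$ | $\rho_A$ | $\rho_E$ | $\rho_V$ |
|---|---|---|---|---|---|
| $(x_1+\dots+x_p)^2$ | $(p,1)$ | $p$ | $p$ | 1 | 1 |
| $\sum_{j=2}^p x_jx_1^{j-1}$ | $(p,1)$, $p\ge2$ | $p$ | 2 | 2 | 2 |
| $\lVert x\rVert$, $x\ne0$ | $(p,1)$, $p\ge2$ | $p$ | $p$ | $p$ | $p-1$ |
| $(x_1+x_2)^2/x_3$, $x_3>0$ | $(4,1)$ | 4 | 3 | 2 | 1 |
| $a\times b$, $x=(a,b)$ | $(6,3)$ | 6 | 6 | 6 | 6 |
| Equation (3) | $(9,2)$ | 9 | 9 | 9 | $26/3$ |

### 5.1 One response

The first four rows follow from Theorem 2(b) and inspection of the Hessians. The fourth row shows that all four classes can differ.

The second row is a varying-coefficient regression. Its Hessians are supported on the first row and column, although they have no common kernel. The EII-EEI model therefore needs of order $\sigma^{-1}$ components, whatever the value of $p$. The EII-EII model needs $\sigma^{-p/2}$, and a GPCM with common orientation needs at least $\sigma^{-p}$.

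### 5.2 Multivariate response

The cross product shows that ordinary rank cannot replace (1). Every matrix in $\mathcal H$ has rank at most 4, so any single linear combination of the responses can be fitted with $O(\sigma^{-2})$ components. However, the three Hessians satisfy $\sum_jH_j^2=2I$. If $U$ and $W$ are as in (1), and $\Pi$ denotes orthogonal projection, then $H_jU\subseteq W^\perp$ and

$$
2\dim U=\sum_j\|H_j\Pi_U\|_F^2\le\sum_j\|\Pi_{W^\perp}H_j\|_F^2=2(6-\dim W).
$$

Hence, $r=6$, and the joint fit needs of order $\sigma^{-3}$ components.

The example for Theorem 2(c) has covariates $(u_0,\dots,u_4,v_1,\dots,v_4)$ and

$$
f_1=\sum_{i=1}^4u_{i-1}v_i+F(u),\qquad f_2=\sum_{i=1}^4u_iv_i,\qquad
F(u)=\det\begin{pmatrix}u_0&u_1&u_2\\u_1&u_2&u_3\\u_2&u_3&u_4\end{pmatrix}.\tag{3}
$$

The components constructed for it have five covariate axes of order $\sigma^{1/3}$ and four of order $\sigma^{2/3}$, and their number is of order $\sigma^{-13/3}$. The other three ranks are integers between $26/3$ and 9, so they equal 9.

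## 6 Discussion

For following a curved regression with small noise, the eMCWM family has at most four levels of performance. Only the covariate orientation separates them, and the most constrained model at each level already attains the rate. The levels coincide if some combination of the Hessians is non-singular at some point, and they can differ greatly for structured regressions.

These are approximation results for the joint distribution. The lower bounds apply to every fitting procedure, but it is not shown that the EM algorithm finds the approximations or that the BIC selects them. The dependence of the constants on $\delta$, where volume and shape constraints may well matter, is not studied. It would also be of interest to know which rational numbers occur as $\rho_V$.

# Appendix

The following standard facts are used.

- **(F1)** A non-zero real-analytic function on a connected open set vanishes only on a null set.
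- **(F2)** In a closed cube, the common zero set of a family of functions analytic near the cube is that of a finite subfamily (Frisch, 1967).
- **(F3)** In the o-minimal structure $\mathbb R_{\mathrm{an}}$, the sets of a definable family have a uniformly bounded number of connected components. A definable family of non-empty sets indexed by a cube has a selection that is $C^1$ outside a closed null set (van den Dries and Miller, 1996).

## A Three lemmas

**Lemma 1.** *Let $\mathcal A$ be a space of symmetric matrices, and let $\Gamma$ be orthogonal with columns $\gamma_i$. Consider the constraints*

$$
w_i+w_j\ge1\quad\text{for all }(i,j)\text{ in the support of }\Gamma'\mathcal A\Gamma.\tag{4}
$$

*The minimum of $2|w|$ over $w\ge0$ satisfying (4) is the term rank of $\Gamma'\mathcal A\Gamma$, and it is attained in $\{0,\frac12,1\}^p$. The minimum of this term rank over $\Gamma$ is $\operatorname{ncrk}\mathcal A$. If $\mathcal A=\mathcal H$ and $w\in[0,1]^p$, then (4) holds if and only if $(w,\Gamma)$ is flat at every $x$.*

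*Proof.* Summing (4) over positions in distinct rows and columns shows that $2|w|$ is at least the term rank. By König's theorem, the support is covered by a set $I$ of rows and a set $J$ of columns with $|I|+|J|$ equal to the term rank. The support is symmetric, so $w=(1_I+1_J)/2$ satisfies (4).

The subspaces $U=\operatorname{span}\{\gamma_i:i\notin I\}$ and $W=\operatorname{span}\{\gamma_j:j\notin J\}$ are feasible in (1), so $\operatorname{ncrk}\mathcal A\le|I|+|J|$. Conversely, if $(U,W)$ is optimal in (1), then so is $(U\cap W,U+W)$, by symmetry. An orthonormal basis adapted to these nested subspaces gives a cover of size $\operatorname{ncrk}\mathcal A$.

Finally, flatness at every $x$ implies (4). Conversely, suppose that (4) holds and $w_{i_1}+\dots+w_{i_k}<1$ with $k\ge2$. Then $\partial_{\gamma_{i_1}}\partial_{\gamma_{i_2}}f$ vanishes identically, and so do its derivatives. ∎

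**Lemma 2.** *There is a rational $w^*\in[0,1]^p$ with the following properties.*

*(a) For every $x$, some orthogonal $\Gamma$ makes $(w^*,\Gamma)$ flat at $x$.*

*(b) For $x$ outside a null set, every pair $(w,\Gamma)$ that is flat at $x$ has $|w|\ge|w^*|$.*

*In particular, $\rho_V=2|w^*|$.*

*Proof.* Allow $\Gamma$ to be complex, and associate with $(w,\Gamma)$ the filtration $V_t=\operatorname{span}\{\gamma_i:w_i\le t\}$, $t\ge0$. Flatness says that the $k$th derivative of $f$ at $x$ vanishes on $V_{t_1}\times\dots\times V_{t_k}$ whenever $k\ge2$ and $\sum_j t_j<1$. It therefore depends only on the filtration, and $\Gamma$ may be taken unitary.

*Existence of an optimum.* The set $\{\alpha:|\alpha|\ge2,\ c_\alpha(x,\Gamma)\ne0\}$ has finitely many minimal elements, by Dickson's lemma. Hence, the weights that are flat with $\Gamma$ at $x$ form a rational polytope $\mathcal W(x,\Gamma)$, which contains $(\frac12,\dots,\frac12)$. These finitely many coefficients remain non-zero for $\tilde\Gamma$ near $\Gamma$, so $\mathcal W(x,\tilde\Gamma)\subseteq\mathcal W(x,\Gamma)$. By compactness of the unitary group, $\mathcal W(x)=\bigcup_\Gamma\mathcal W(x,\Gamma)$ is a finite union of rational polytopes.

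Call a flat pair *optimal at $x$* if $w$ minimizes $|w|$ over $\mathcal W(x)$ and, subject to this, minimizes $\sum_i w_i^2$. Optimal pairs exist. Their weights are rational, because the point of least norm in a rational polytope is rational.

*Uniqueness.* This step follows the idea of Kempf (1978). Any two filtrations have a common adapted basis $\Gamma$. If both are optimal, their weight vectors in this basis lie in the convex set $\mathcal W(x,\Gamma)$. Strict convexity of $\sum_i w_i^2$ forces these vectors to be equal. Thus, the optimal filtration is unique. Since $f$ is real, this filtration equals its complex conjugate, and so it has a real orthonormal adapted basis.

*Dependence on $x$.* Fix $w$, and put $Z_w=\{x:w\in\mathcal W(x)\}$. The filtrations with weights $w$ form a complex flag variety, which is projective. Hence, for each $K$, the $K$-jets for which some filtration satisfies the conditions of order at most $K$ form an algebraic set. By compactness of the flag variety, $x\in Z_w$ exactly when the $K$-jet of $f$ at $x$ lies in this set for every $K$. Thus, $Z_w$ is a common zero set of analytic functions, and by (F1) it is either $\mathcal D$ or null.

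Remove from $\mathcal D$ all the null sets $Z_w$ with $w$ rational. On the remainder, the rational points of $\mathcal W(x)$ do not depend on $x$, so one vector $w^*$ is optimal throughout. This proves (b), and it proves (a) on a dense set. Compactness of the orthogonal group and continuity of the $c_\alpha$ extend (a) to every $x$. ∎

The last lemma uses a monotonicity argument that is familiar from sublevel-set estimates.

**Lemma 3.** *Let $\Phi$ be an $\mathbb R^d$-valued function, analytic near a closed cube $\mathcal C\subset\mathbb R^n$. Fix $R,b>0$ and an integer $K\ge1$. There is a constant $C$ with the following property. Let $\Psi(\xi)=\Phi(\mu+A\xi)-l(\xi)$, with $A$ invertible and $l$ affine, and let*

$$
\Omega=\{\xi\in[-R,R]^n:\mu+A\xi\in\mathcal C\}.
$$

*If $\|\Psi\|\le t$ on a set $T\subseteq\Omega$ of Lebesgue measure at least $b$, then at some point of $T$ all partial derivatives of $\Psi$ of order at most $K$ are bounded by $Ct$.*

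*Proof.* Consider the derivatives of order at most $K$ of the coordinates of $\Psi$, restricted to the intersections of the convex set $\Omega$ with lines parallel to an axis. As $\mu$, $A$, $l$, and the line vary, they form a definable family. By (F3), their zero sets have at most $M$ components, for a uniform $M$.

Let $\psi$ be one of these derivatives, of order less than $K$. On each line, $\partial_i\psi$ has constant sign on each of at most $M+1$ intervals and is zero elsewhere. Hence, for every $\tau>0$,

$$
\int_{\Omega\cap\{|\psi|\le\tau\}}|\partial_i\psi|\,d\xi\le2\tau(M+1)(2R)^{n-1}.
$$

By Markov's inequality, the set where $|\psi|\le\tau$ but $|\partial_i\psi|>C_1\tau$ has measure at most $2(M+1)(2R)^{n-1}/C_1$. Apply this with $\tau=C_1^kt$ to every derivative of order $k=0,\dots,K-1$ and every $i$. For $C_1$ large, the discarded sets have total measure less than $b$. Any remaining point of $T$ has the required property with $C=C_1^K$. ∎

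## B Proof of Theorem 1

### B.1 Lower bound

Suppose that the bound fails. Then there are $\sigma_n\to0$ and members $Q_n$ of $\mathcal M$, with $G_n$ components, such that $Q_n$ is within $\delta$ of $P_{\sigma_n}$ and $G_n\sigma_n^{\rho/2}\to0$. Fix $0<\beta<(1-\delta)/2$. Constants below do not depend on $n$ or on the component.

**Step 1: uniform curvature.** After passing to a subsequence, there are a compact set $\mathcal K\subset\mathcal D$ with $\Pr(X\in\mathcal K)>1-\beta$, an integer $K$, and $c_0>0$ such that the following holds for every $x\in\mathcal K$ and every covariate orientation $\Gamma$ used by $Q_n$:

> $(*)$ If $w\ge0$ satisfies $\alpha\cdot w\ge1$ for all $\alpha$ with $2\le|\alpha|\le K$ and $\|c_\alpha(x,\Gamma)\|\ge c_0$, then $|w|\ge\rho/2$.

In the spherical class, only vectors $w$ with equal entries are considered. The classes are treated in turn.

*Variable orientation.* Choose $\mathcal K$ outside the null set of Lemma 2. At each $(x,\Gamma)\in\mathcal K\times O(p)$, the finitely many minimal exponents $\alpha$ with non-zero coefficient force $|w|\ge\rho_V/2$. Weights above 1 cause no difficulty, since they can be reduced to 1 without violating any constraint. These coefficients are bounded away from zero near $(x,\Gamma)$, and compactness gives $K$ and $c_0$.

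*Equal or axis-aligned orientation.* Pass to a subsequence along which the common orientation $\Gamma_n$ converges to some $\Gamma$; in the axis-aligned class, $\Gamma_n=I$. For $(i,j)$ in the support of $\Gamma'\mathcal H\Gamma$, the function $\partial_{\gamma_i}\partial_{\gamma_j}f$ vanishes only on a null set. Choose $\mathcal K$ to avoid these sets. The corresponding coefficients for $\Gamma_n$ are then bounded away from zero on $\mathcal K$ for large $n$, and Lemma 1 gives $(*)$ with $K=2$.

*Spherical covariates.* Take $\Gamma=I$, and choose $\mathcal K$ on which some second derivative of $f$ does not vanish. This forces the common weight to be at least $1/2$.

**Step 2: components near the graph have small volume.** Choose $R$ such that

$$
S_n=\{(x,y):x\in\mathcal K,\ \|y-f(x)\|\le R\sigma_n\}
$$

has $P_{\sigma_n}$-probability at least $1-\beta$. Call a component of $Q_n$ *close* if its own distribution gives $S_n$ probability at least $\beta$. Under such a component,

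$$
X=\mu+\Gamma\operatorname{diag}(\ell)\,\xi,\qquad Y=l(\xi)+e,
$$

where $\ell_i>0$, $\xi$ is standard Gaussian, $l$ is affine, and $e$ is independent of $\xi$. The $\ell_i$ are bounded by a constant, because $X$ lies in the bounded set $\mathcal K$ with probability at least $\beta$.

By Fubini's theorem, some fixed value of $e$ gives $S_n$ conditional probability at least $\beta$. Absorb this value into $l$. Choose $R'$ with $\Pr(\|\xi\|_\infty>R')\le\beta/2$, and cover $\mathcal K$ by finitely many closed cubes in $\mathcal D$. For one of these cubes, there is a set of $\xi\in[-R',R']^p$, of Lebesgue measure bounded below, on which $X$ lies in both the cube and $\mathcal K$ and $\|f(X)-l(\xi)\|\le R\sigma_n$.

Lemma 3 now gives a point $x\in\mathcal K$ with

$$
\|c_\alpha(x,\Gamma)\|\,\ell^\alpha\le C\sigma_n,\qquad 2\le|\alpha|\le K .
$$

Write $\ell_i=C_2\sigma_n^{w_i}$, where the constant $C_2$ exceeds 1, $C/c_0$, and the bound on the $\ell_i$. Then $w\ge0$ satisfies the hypothesis of $(*)$, and so

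$$
\prod_i\ell_i\le C_2^p\,\sigma_n^{\rho/2}.
$$

**Step 3: a separating event.** Let $U_n$ be the union, over the close components, of the boxes $\mu+\Gamma\operatorname{diag}(\ell)[-R',R']^p$. Its Lebesgue measure is $O(G_n\sigma_n^{\rho/2})$, so $\Pr(X\in U_n)\to0$. The event $S_n\cap\{x\notin U_n\}$ therefore has $P_{\sigma_n}$-probability at least $1-\beta-o(1)$. It has probability at most $\beta$ under every component of $Q_n$, whether close or not. The distance is thus at least $1-2\beta-o(1)$, which exceeds $\delta$ for large $n$. This is a contradiction.

### B.2 Upper bound

Every response structure contains EII, and every covariate structure contains the first one in its row of Table 1. It suffices to treat these four models.

**Step 1: a field of orientations.** There are a vector $w$ with $|w|=\rho/2$, an open set $\mathcal D_0\subseteq\mathcal D$ of full measure, and a $C^1$ orthogonal field $\Gamma(x)$ on $\mathcal D_0$ such that $(w,\Gamma(x))$ is flat at $x$.

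In the spherical class, take $w_i=1/2$ and $\Gamma=I$. In the axis-aligned and equal classes, Lemma 1 supplies $w$ and a constant field, equal to $I$ in the former class. In the variable class, take $w=w^*$ and divide $\mathcal D$ into countably many closed cubes with disjoint interiors. Over each cube, the set of $(x,\Gamma)$ with $\Gamma$ orthogonal and $(w^*,\Gamma)$ flat at $x$ is definable, by (F2). Its fibres are non-empty by Lemma 2, and (F3) gives the field.

**Step 2: the components.** In the coordinates $(x,e)$, where $e=(y-f(x))/\sigma$, the law $P_\sigma$ has density $h$. Replacing $h$ by an $L^1$-close density therefore changes $P_\sigma$ arbitrarily little, uniformly in $\sigma$. Hence, $h$ may be assumed continuous with compact support in $\mathcal D_0\times\mathbb R^d$.

Put $A(x)=\Gamma(x)\operatorname{diag}(\sigma^{w_i})$. Using a cutoff away from the support of $h$, extend $A$ to $\mathbb R^p$ with $C^1$ norm bounded uniformly in $\sigma\le1$. For $\eta>0$ and $z=(x,e)$ in the support of $h$, let $Q_z$ be the law of

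$$
\bigl(x+\eta A(x)\xi,\ \ f(x)+\eta\,Df(x)A(x)\xi+\sigma e+\sigma\eta\zeta\bigr),
$$

where $(\xi,\zeta)$ is standard Gaussian in $\mathbb R^{p+d}$. This is a CWM component with

$$
\Sigma_Y=\sigma^2\eta^2I,\qquad \Sigma_X=\eta^2\,\Gamma(x)\operatorname{diag}(\sigma^{2w_i})\Gamma(x)'.
$$

Every finite mixture of the $Q_z$ belongs to the required model.

Discard the event $\|(\xi,\zeta)\|>R$, whose probability is denoted by $\tau_R$, and take $\eta$ small in terms of $R$. Cauchy's estimates give $\|c_\alpha(x,\Gamma)\|\le C r_0^{-|\alpha|}$ for some $r_0>0$, uniformly for $x$ in a compact set and $\Gamma$ orthogonal. By flatness, the remainder

$$
\mathcal R=f(x+\eta A\xi)-f(x)-\eta\,Df(x)A\xi=\sum_{|\alpha|\ge2}c_\alpha\,\sigma^{\alpha\cdot w}(\eta\xi)^\alpha
$$

satisfies $\|\mathcal R\|\le C\sigma\eta^2R^2$. In the $(x,e)$ coordinates, the retained part of $Q_z$ is the law of

$$
\bigl(x+\eta A(x)\xi,\ \ e+\eta\zeta-\mathcal R/\sigma\bigr).\tag{5}
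$$

Let $k_z$ be its density. The map from $(\xi,\zeta)$ to (5) is block triangular, with absolute Jacobian $\eta^{p+d}\sigma^{|w|}$. Hence, $k_z\le\eta^{-(p+d)}\sigma^{-\rho/2}$. All the $k_z$ are supported in a compact set $\mathcal K'$ that does not depend on $\sigma$.

**Step 3: the continuous mixture.** Fix $(\xi,\zeta)$, and regard (5) as a map of $(x,e)$. Its first part is a diffeomorphism with displacement $O(\eta)$ and Jacobian $1+O(\eta)$. Its second part translates $e$ by an amount that depends only on $x$ and is $O(\eta)$. These bounds are uniform in $\sigma\le1$ and $\|(\xi,\zeta)\|\le R$.

By change of variables and uniform continuity, the image of $h$ under this map is within $\omega_R(\eta)$ of $h$ in $L^1$, where $\omega_R(\eta)\to0$ as $\eta\to0$. Averaging over $(\xi,\zeta)$ shows that $\bar k=\int k_z\,h(z)\,dz$ satisfies

$$
\|\bar k-h\|_1\le\tau_R+\omega_R(\eta).
$$

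**Step 4: sampling.** As in Maurey's argument (Pisier, 1981), draw $z_1,\dots,z_G$ independently from $h$. Since $\int k_z^2\le\sup k_z$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\Bigl\|\frac1G\sum_gk_{z_g}-\bar k\Bigr\|_1\le\int_{\mathcal K'}\Bigl(\frac{\mathbb E\,k_z^2}{G}\Bigr)^{1/2}\le\Bigl(\frac{|\mathcal K'|}{G\,\eta^{p+d}\sigma^{\rho/2}}\Bigr)^{1/2}.
$$

For some draw, the $L^1$ distance between $G^{-1}\sum_gQ_{z_g}$ and $P_\sigma$ is therefore at most the right-hand side plus $2\tau_R+\omega_R(\eta)$. Choose $R$ large, then $\eta$ small, and then $G=\lceil C\sigma^{-\rho/2}\rceil$ with $C$ large. This completes the proof. ∎

## C Proof of Theorem 2

**(a)** Flatness at $x$ implies (4) for $\mathcal A=\mathcal H(x)$. Lemmas 1 and 2(a) then give $\rho_V\ge r$.

Conversely, at each $x$, Lemma 1 gives $(w,\Gamma)$ satisfying (4) for $\mathcal H(x)$, with $2|w|\le r$. Put $\tilde w_i=(1+w_i)/3$. The vector $\tilde w$ still satisfies (4), and it gives every monomial of degree at least three a weight of at least 1. Hence, $(\tilde w,\Gamma)$ is flat at $x$, and Lemma 2(b) gives $\rho_V\le2|\tilde w|\le(2p+r)/3$.

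**(b)** For the span of one matrix, (1) is the ordinary rank. Let $x$ lie in the non-empty open set where $\nabla^2f$ has its maximal rank $r$. It is classical (Hartman and Nirenberg, 1959) that $\nabla f$ is constant near $x$ on $x+\ker\nabla^2f(x)$. Indeed, by the constant rank theorem, the local image of $\nabla f$ is a manifold. At every point of the local level set of $\nabla f$ through $x$, the kernel of the symmetric Hessian is the normal space of that manifold at $\nabla f(x)$. The level set thus has a constant tangent space, and so it is affine.

For small $u$ in the kernel and $v$ orthogonal to the kernel, it follows that

$$
f(x+u+v)=f(x)+\nabla f(x)'(u+v)+O(\|v\|^2),
$$

uniformly in $u$. Every nonlinear monomial therefore has degree at least two in $v$. Weight 0 on the kernel and weight $1/2$ on its complement give a flat pair. By Lemma 2(b), $\rho_V\le r$.

**(c)** Let $f$ be given by (3), and use increments $(\xi,\nu)$ at the point $(u,v)$. The quadratic part of $F(u+\xi)$ is a linear combination of the $2\times2$ minors of the matrix $(\xi_{i+j})_{0\le i,j\le2}$. Each minor has the form $\xi_a\xi_b-\xi_c\xi_e$ with $a+b=c+e$. It therefore telescopes into a combination of the forms $\xi_{i-1}\xi_j-\xi_{j-1}\xi_i$, $1\le i<j\le4$.

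Thus, this quadratic part equals $\sum_{i,j=1}^4a_{ij}\xi_{i-1}\xi_j$ for a skew-symmetric matrix $(a_{ij})$ depending on $u$. Put $\tilde\nu_i=\nu_i+\sum_ja_{ij}\xi_j$. Since $\sum_{i,j}a_{ij}\xi_i\xi_j=0$, the quadratic parts of $f_1$ and $f_2$ are

$$
\sum_i\xi_{i-1}\tilde\nu_i\qquad\text{and}\qquad\sum_i\xi_i\tilde\nu_i .
$$

Both vanish on the five-dimensional subspace $\tilde\nu=0$. Taking this subspace as $U$ and $W$ in (1) gives $r\le8$, and (a) gives $\rho_V\le26/3$.

For the reverse inequality, consider the optimal filtration at the origin, which is unique by the proof of Lemma 2. Flatness there is a separate condition on each of the three forms $\sum u_{i-1}v_i$, $\sum u_iv_i$, and $F$. The linear map

$$
u_i\mapsto2^iu_i,\qquad v_i\mapsto3\cdot2^{-i}v_i
$$

multiplies each form by a non-zero constant, so it preserves the optimal filtration. Its nine eigenvalues are distinct, so that filtration consists of coordinate subspaces.

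The monomials $u_0v_1$, $u_1v_2$, $u_3v_3$, $u_4v_4$, and $u_2^3$ all occur in $f$ and involve disjoint sets of variables. The optimal weights at the origin therefore sum to at least $4+\frac13$. Lemma 2(a) gives $\rho_V\ge26/3$, and part (a) then forces $r=8$. ∎

## D Proof of Theorem 3

**(a)** Follow Appendix B.1 in $\mathbb R^{p+d}$, supposing that $G_n\sigma_n^s\to0$. Put $\Phi(x,y)=y-f(x)$, and pass to a subsequence along which the common eigenvector matrix converges to $\Gamma$.

For a vector $\gamma=(a,b)$, the derivative $\partial_\gamma\Phi=b-Df(x)a$ vanishes identically only if $a$ lies in the common kernel of $\mathcal H$ and $b=Df\,a$. Such vectors form a space of dimension $p-s$. Hence, at least $d+s$ columns of $\Gamma$ have $\partial_\gamma\Phi\neq0$ for almost every $x$. Choose $\mathcal K$, with $\Pr(X\in\mathcal K)>1-\beta$, on which these derivatives do not vanish.

Define $S_n$ and the close components as before. The sets $S_n$ lie in a fixed compact set, so a close component has bounded standard deviations along all $p+d$ axes. Lemma 3, with $l=0$ and $K=1$, shows that $d+s$ of these standard deviations are $O(\sigma_n)$.

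The union $U_n$ of the corresponding boxes has volume $O(G_n\sigma_n^{d+s})$. In the $(x,e)$ coordinates, the volume of $U_n\cap S_n$ is $O(G_n\sigma_n^s)$, so its $P_{\sigma_n}$-probability tends to zero. The event $S_n\setminus U_n$ gives the same contradiction as before.

**(b)** Fix $\beta>0$. Choose a compact $\mathcal K$ on which some second derivative of $f$ does not vanish, and choose $R$, so that

$$
S=\{(x,y):x\in\mathcal K,\ \|y-f(x)\|\le R\sigma\}
$$

has $P_\sigma$-probability at least $1-\beta$. In an FMR model, the component label and the error are independent of $X$. Conditioning on both, the model gives $S$ probability at most

$$
\sup_{l\ \text{affine}}\Pr\bigl(X\in\mathcal K,\ \|f(X)-l(X)\|\le R\sigma\bigr).
$$

The Lebesgue measure of the set of $x$ involved tends to zero as $\sigma\to0$, uniformly in $l$. Otherwise, Lemma 3 with $A=I$ and $K=2$ would make the chosen second derivative arbitrarily small at points of $\mathcal K$. Since $X$ has a density, the supremum tends to zero. The distance is therefore at least $1-\beta-o(1)$, and $\beta$ is arbitrary. ∎
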